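\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}

\title{Irregular Linear--Quadratic Control with Analytic Data:\\ An Explicit Solvability Test and Optimal Feedback of Minimal Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study deterministic finite--horizon linear--quadratic (LQ) control with real--analytic coefficients and a control weight of constant rank. No weight is assumed to be semi--definite. We give a necessary and sufficient condition for an optimal control to exist from every initial state. It consists of sign and rank tests and one Riccati equation with an explicit terminal value. We then determine how fast an optimal linear feedback gain has to grow at the terminal time $T$. For every solvable irregular problem in this class, the least possible order is $(T-t)^{-1-d}$, where $d$ is the order to which the unweighted part of the input matrix vanishes at $T$. For constant coefficients the order is therefore $(T-t)^{-1}$, whatever the controllability indices are. Unless a further rank condition holds, every optimal gain of minimal order must oscillate. Finally, for the same problems, the least worst--case excess cost under a gain bound $\rho$ is $\exp(-\Theta(\rho))$.
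\end{abstract}

\section{Introduction}\label{s1}

Linear--quadratic (LQ) control owes much of its usefulness to the form of its solution. When the control weight is positive definite and the cost is non--negative, a Riccati equation with a known terminal value yields an optimal state feedback with bounded gain~\cite{Kalman}. When the control weight is singular, the minimum may not be attained, and if it is attained, the gain may have to be unbounded.

Three lines of work on the singular case are relevant here. The first uses state transformations and geometric control theory~\cite{Clements,Hautus,Willems}, and in general leads to impulsive controls. For constant semi--definite data, Ferrante and Ntogramatzidis~\cite{FN1,FN2} characterized the infinite--horizon problems that need no impulses, and gave a sufficient condition for the finite horizon. The second line perturbs the control weight~\cite{Sun}. In this way, Wang, Sun, and Yong~\cite{Wang} showed, even for stochastic systems, that open--loop solvability yields an optimal feedback whose gain is locally square integrable before the terminal time $T$. Their result does not bound the growth of the gain. The third line, which is our starting point, is due to Zhang and Xu~\cite{ZX1,ZX2}. Their main theorem~\cite[Theorem 2]{ZX1} concerns semi--definite weights. It states that an irregular problem is solvable exactly when some correction $P_1(T)$ of the terminal weight makes the Riccati solution regular and the constraint $P_1(T)x(T)=0$ can be met. The matrix $P_1(T)$ is left as an unknown, and a feedback solution is obtained under an additional matching condition~\cite[Theorem 4]{ZX1}.

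Meeting a terminal constraint by feedback is also the subject of prescribed--time control. For a chain of $n$ integrators, the standard linear designs~\cite{Song,Chitour,Zhou} have gains of order at least $(T-t)^{-n}$. In the other direction, Abdel Aal et al.~\cite{Abdel} recently showed that the gain cannot be integrable and that a bounded gain gives at best exponential accuracy. They left open what can be attained for a given plant. Thus two questions remain for irregular LQ control: how to decide solvability directly from the data, and how large an optimal gain has to be.

In this paper, we answer both questions for real--analytic coefficients and a control weight of constant rank, allowing indefinite weights and cross terms. Theorem~\ref{th1} replaces the search for $P_1(T)$ and for a control meeting the constraint by a formula and a matrix test. Theorem~\ref{th2}, our main result, shows that every solvable problem in this class has an optimal feedback, and determines the least order of growth of its gain. For irregular problems with constant coefficients this order is $(T-t)^{-1}$, even for a chain of $n$ integrators. The theorem also identifies the problems for which a gain of minimal order must oscillate. Theorem~\ref{th3} gives the loss caused by a bound on the gain. The key step is a feedback that alternately amplifies and damps one actuated coordinate. The orders that we obtain are sharp, but we do not determine the best constants.

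Section~\ref{s2} formulates the two problems. They are solved in Sections~\ref{s3} and~\ref{s4}, and Section~\ref{s5} concludes. The longer proofs are collected in the Appendices.

Our notation is as follows. For a matrix $M$, we write $M'$ for the transpose, $M^\dag$ for the Moore--Penrose inverse, and $\|M\|$ for the Euclidean operator norm. The relation $M\ge0$ means that $M$ is symmetric and positive semi--definite. The remaining time is $\tau=T-t$, and $C$ denotes a positive constant that may change from line to line.

\section{Problem Formulation}\label{s2}

Fix $t_0<T$. We study the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0\in\RR^n,
\end{equation}
with controls $u\in L^2(t_0,T;\RR^m)$ and cost
\begin{equation}\label{cost}
J(x_0;u)=\int_{t_0}^T\big[x'Q(t)x+2x'S(t)u+u'R(t)u\big]dt+x'(T)Hx(T).
\end{equation}
The following assumption is in force throughout.

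\begin{assumption}\label{as}
The matrices $Q(t)$, $R(t)$, and $H$ are symmetric. On an open interval containing $[t_0,T]$, the functions $A,B,Q,S,R$ are real analytic and $\rank R(t)$ is constant.
\end{assumption}

Then $R^\dag(t)$ is analytic too. All constant data with symmetric $Q,R,H$ satisfy the assumption. The setting of~\cite{ZX1} is that of constant data with $S=0$ and $Q,R,H\ge0$.

\medskip
\noindent\textbf{Problem 1:} For each $x_0\in\RR^n$, find a control that attains $V(x_0)=\inf_uJ(x_0;u)$.
\medskip

We call Problem 1 \emph{solvable} if such a control exists for every $x_0$. An \emph{optimal gain} is a measurable, locally bounded function $K:[t_0,T)\to\RR^{m\times n}$ such that, for every $x_0$, the feedback $u=K(t)x$ generates a control that lies in $L^2(t_0,T;\RR^m)$ and is optimal.

\medskip
\noindent\textbf{Problem 2:} Find an optimal gain whose order of growth as $t\to T$ is as small as possible.

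\begin{remark}\label{rem1}
A useful example is the chain of integrators
\begin{equation}\label{chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u,\qquad J(x_0;u)=\|x(T)\|^2.
\end{equation}
A control is optimal exactly when $x(T)=0$. For $n=2$, the optimal control of least energy is $u=-6x_1/\tau^2-4x_2/\tau$. For general $n$, scaling suggests that the coefficient of $x_1$ must be of order $\tau^{-n}$. We will see that the order $\tau^{-1}$ is enough.
\end{remark}

Let $\Pi=I-R^\dag R$ be the orthogonal projector onto $\ker R$, and put $B_0=B\Pi$ and $S_0=S\Pi$. The Riccati equation of the problem is
\begin{equation}\label{ric}
0=\dot P+A'P+PA+Q-(PB+S)R^\dag(B'P+S').
\end{equation}
A symmetric solution is \emph{regular} if $\Range(B'P+S')\subseteq\Range R$ at all times, that is, if
\begin{equation}\label{reg}
P(t)B_0(t)+S_0(t)\equiv0.
\end{equation}
Following~\cite{ZX1}, we call the problem \emph{irregular} if (\ref{ric}) has no regular solution on $[t_0,T]$ with $P(T)=H$.

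\section{Solution to Problem 1}\label{s3}

In this section, we compute the terminal value with which (\ref{ric}) should be solved. Define
\[
\mathcal H=\begin{bmatrix}A-BR^\dag S'&-BR^\dag B'\\ -Q+SR^\dag S'&-(A-BR^\dag S')'\end{bmatrix},\qquad G=\col{B_0}{-S_0}.
\]
Let $\Psi(t,s)$ be the transition matrix of $\mathcal H$, and let
\begin{equation}\label{W}
\mathcal W=\sum_{t\in[t_0,T]}\Range\big(\Psi(T,t)G(t)\big)\subseteq\RR^{2n}.
\end{equation}
Taylor expansion at $T$ gives $\mathcal W=\sum_{k\ge0}\Range G_k(T)$, where $G_0=G$ and $G_{k+1}=\mathcal HG_k-\dot G_k$. In particular, $\mathcal W$ does not depend on $t_0$. For constant data,
\[
\mathcal W=\Range\begin{bmatrix}G&\mathcal HG&\cdots&\mathcal H^{2n-1}G\end{bmatrix}.
\]
Choose any matrices $X$ and $Y$, with $n$ rows each, such that $\Range\col XY=\mathcal W$. Set
\begin{equation}\label{Delta}
E=HX-Y,\qquad M=X'E,\qquad \Delta=EM^\dag E'.
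\end{equation}

Given a symmetric solution $P$ of (\ref{ric}), we write $K_0=-R^\dag(B'P+S')$ and $A_0=A+BK_0$, and we denote the transition matrix of $A_0$ by $\Phi_0(t,s)$. If $P$ exists on $[t_0,T]$, the states reachable at time $T$ from the origin in the system $\dot x=A_0x+B_0v$ form the subspace
\[
\mathcal C=\sum_{t\in[t_0,T]}\Range\big(\Phi_0(T,t)B_0(t)\big).
\]
We first record two standard identities.

\begin{lemma}\label{lem1}
Let $P$ be a symmetric solution of (\ref{ric}) on $[t_0,t_1]$. For $s,t\in[t_0,t_1]$,
\begin{equation}\label{graph}
\Psi(t,s)\col I{P(s)}=\col I{P(t)}\Phi_0(t,s).
\end{equation}
If $P$ is regular, then every trajectory of (\ref{sys}) satisfies
\begin{multline}\label{square}
\int_{t_0}^{t_1}\big[x'Qx+2x'Su+u'Ru\big]dt+x'(t_1)P(t_1)x(t_1)\\
=x_0'P(t_0)x_0+\int_{t_0}^{t_1}(u-K_0x)'R(u-K_0x)\,dt.
\end{multline}
\end{lemma}
\begin{proof}
Equation (\ref{ric}) gives $\mathcal H\col IP=\col IPA_0+\col0{\dot P}$, so both sides of (\ref{graph}) solve the same initial value problem. Under (\ref{reg}) we have $B'P+S'=-RK_0$, and differentiating $x'Px$ gives (\ref{square}).
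\end{proof}

We can now state the solvability test.

\begin{theorem}\label{th1}
Under Assumption~\ref{as}, Problem 1 is solvable if and only if the following three conditions hold.
\begin{enumerate}
\item[(C1)] $R(t)\ge0$ on $[t_0,T]$.
\item[(C2)] $M$ is symmetric and positive semi--definite, and $\rank M=\rank E$.
\item[(C3)] The solution $P$ of (\ref{ric}) with $P(T)=H-\Delta$ exists on $[t_0,T]$.
\end{enumerate}
In this case, $P$ is regular, $\Delta\ge0$, $\mathcal C+\ker\Delta=\RR^n$, and $V(x_0)=x_0'P(t_0)x_0$. Moreover,
\begin{equation}\label{excess}
J(x_0;u)-V(x_0)=\int_{t_0}^T(u-K_0x)'R(u-K_0x)\,dt+x'(T)\Delta x(T).
\end{equation}
The optimal controls are exactly those satisfying
\begin{equation}\label{opt}
u=K_0x+\Pi v\ \text{ for some }v\in L^2,\qquad \Delta x(T)=0.
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap1}.
\medskip

A symmetric solution of (\ref{ric}) is determined by its quadratic form at $t_0$. Hence, for a solvable problem, $\Delta$ does not depend on the choice of $X$ and $Y$, and the unknown matrix of~\cite{ZX1} is $P_1(T)=-\Delta$. By the same observation and (\ref{square}), a solvable problem is irregular exactly when $\Delta\ne0$.

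Geometrically, the graph of $H-\Delta$ arises from that of $H$ by inserting the isotropic subspace $\mathcal W$, an operation familiar from the theory of Jacobi curves~\cite{Agrachev}. In the setting of~\cite{ZX1}, the test takes a simple form.

\begin{corollary}\label{cor1}
For constant data with $S=0$ and $Q,R,H\ge0$, Problem 1 is solvable if and only if
\begin{equation}\label{kal}
QA^kB_0=0,\qquad k=0,\dots,n-1.
\end{equation}
Then $\Delta=HX(X'HX)^\dag X'H$, with $X=[B_0\ \ AB_0\ \cdots\ A^{n-1}B_0]$.
\end{corollary}
\begin{proof}
If the problem is solvable, Theorem~\ref{th1} applies on every $[t,T]$, so $P(t)\ge0$. The subspace $\mathcal N=\bigcap_t\ker P(t)$ contains $\Range B_0$ by (\ref{reg}). For $\xi\in\mathcal N$, equation (\ref{ric}) gives $PA\xi+Q\xi=0$. Multiplying by $\xi'$ shows that $Q\xi=0$, and then $A\xi\in\mathcal N$. This proves (\ref{kal}).

Conversely, (\ref{kal}) gives $\mathcal H^kG=\col{A^kB_0}0$ for all $k$, so we may take the stated $X$ and $Y=0$. Then (C2) holds and $H-\Delta\ge0$. Condition (C3) follows because (\ref{ric}) is the classical Riccati equation for the input matrix $B(R^\dag)^{1/2}$ and the control weight $I$.
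\end{proof}

In this special case, condition (\ref{kal}) and the Schur complement $H-\Delta$ already occur in~\cite{FN1}, under the hypothesis that a constrained algebraic Riccati equation is solvable.

\begin{remark}
Analyticity cannot be weakened to smoothness in Theorem~\ref{th1}. Take $\dot x=B(t)u$ on $[0,3]$ with $n=m=1$ and $R=S=H=0$. Let $Q\ge0$ be smooth, non--zero, and supported in $(1,2)$. Let $B$ be smooth with $B(1/2)B(5/2)\ne0$. Steering the state to zero by time $1$ is optimal. However, a regular solution of $\dot P=-Q$ would vanish at both $1/2$ and $5/2$, which is impossible. Since (C1)--(C3), with $\mathcal W$ as in (\ref{W}), imply regularity without any use of analyticity, they fail here.
\end{remark}

\section{Solution to Problem 2}\label{s4}

Suppose that Problem 1 is solvable. If $\Delta=0$, then $K_0$ is a bounded optimal gain, so we consider the irregular case $\Delta\neq0$. Then $\mathcal C\ne\{0\}$, and hence $B_0\not\equiv0$. Define the integer $d\ge0$ and the matrix $B_*\ne0$ by
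\begin{equation}\label{order}
B_0(t)=(T-t)^d\big(B_*+O(T-t)\big),\qquad t\to T.
\end{equation}
For constant data, $d=0$ and $B_*=B_0$.

\subsection{Optimal Gains}

The following lemma is the main technical step. It produces a strong contraction while the remaining time decreases from $h$ to $h^2$.

\begin{lemma}\label{lem2}
Let $D(t)\in\RR^{r\times m}$, $r\geq1$, be analytic near $T$ and vanish there to order exactly $d\ge0$. Suppose that $\xi'D\not\equiv0$ for every non--zero $\xi\in\RR^r$. Then there are constants $h_0\in(0,1)$, $\gamma_0\ge1$, and $c_0>0$ with the following property. For all $h\in(0,h_0]$ and $\gamma\ge\gamma_0$, there is a piecewise continuous matrix $F$ on $[T-h,T-h^2]$ with
\[
\|F(t)\|\le c_0\gamma\,(T-t)^{-1-d},
\]
such that all solutions of $\dot\eta=D(t)F(t)\eta$ on this interval satisfy
\begin{equation}\label{block}
\max_t\|\eta(t)\|\le h^{-\gamma/4}\|\eta(T-h)\|,\qquad
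\|\eta(T-h^2)\|\le h^{3\gamma/4}\|\eta(T-h)\|.
\end{equation}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{ap2}.
\medskip

The idea is to use one actuated coordinate as a memory. We damp this coordinate until it is negligible and write into it a very small linear function of the other coordinates. We then amplify it by positive feedback and damp it again. A gain $c/\tau$ amplifies by a power of $\tau$ whose exponent is proportional to $c$, so a large constant does the work of a high--order pole. In the time variable $-\log\tau$, this is a deliberate use of Perron's observation~\cite{Perron} that exponentially small couplings can change the growth rates of a time--varying system.

We now come to the main result.

\begin{theorem}\label{th2}
Under Assumption~\ref{as}, suppose that Problem 1 is solvable and $\Delta\ne0$.
\begin{enumerate}
\item There are a constant $c$ and an optimal gain $K$ such that
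\[
\|K(t)\|\le\frac c{(T-t)^{1+d}},\qquad t_0\le t<T.
\]
This gain is piecewise continuous on compact subintervals of $[t_0,T)$, and each control that it generates is bounded.
\item Every optimal gain satisfies
\[
\limsup_{t\to T}\,(T-t)^{1+d}\|K(t)\|\ge\frac1{2\|B_*\|}.
\]
\item An optimal gain for which $(T-t)^{1+d}K(t)$ has a finite limit as $t\to T$ exists if and only if
\begin{equation}\label{match}
\rank(\Delta B_*)=\rank\Delta.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap3}.
\medskip

Thus no matching condition is needed to reach the minimal order. When (\ref{match}) fails, every optimal gain of that order oscillates, in the sense that $(T-t)^{1+d}K(t)$ is bounded but has no limit. In particular, such a gain cannot be meromorphic at $T$.

\begin{corollary}\label{cor2}
Let $(A,B)$ be a constant controllable pair. There is a linear feedback with $\|K(t)\|\le c/(T-t)$ that steers every initial state to $x(T)=0$ with a bounded control. If $\rank B<n$, then $(T-t)K(t)$ has no limit for any such feedback.
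\end{corollary}
\begin{proof}
Take $Q=0$, $S=0$, $R=0$, and $H=I$. By Corollary~\ref{cor1}, the problem is solvable with $\Delta=I$. Apply Theorem~\ref{th2} with $d=0$ and $B_*=B$.
\end{proof}

\subsection{Bounded Gains}

Since no bounded gain is optimal when $\Delta\neq0$, we next ask how close one can come. Define
\[
\mathcal E(\rho)=\inf_{K}\ \sup_{\|x_0\|=1}\big[J(x_0;Kx)-V(x_0)\big],
\]
where the infimum is over measurable $K$ with $\|K(t)\|\le\rho$ on $[t_0,T]$.

\begin{theorem}\label{th3}
Under the hypotheses of Theorem~\ref{th2}, there are constants $c_1,c_2>0$ such that
\[
e^{-c_1\rho}\le\mathcal E(\rho)\le e^{-c_2\rho}
\]
for all sufficiently large $\rho$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap4}.

\begin{remark}
The lower bounds in Theorems~\ref{th2} and~\ref{th3} are Gronwall estimates, of the kind used in~\cite{Abdel}. The point is that their orders are attained for every plant considered here. Time variation is essential for this. In (\ref{chain}), a constant gain of norm at most $\rho$ gives $|\det(A+BK)|\le\rho$. Some closed--loop eigenvalue then has modulus at most $\rho^{1/n}$, so the worst--case excess cost is at least $\exp(-2(T-t_0)\rho^{1/n})$.
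\end{remark}

\section{Conclusions}\label{s5}

For finite--horizon LQ problems with analytic data and a control weight of constant rank, we have characterized solvability by explicit conditions, without assuming semi--definite weights. For the solvable irregular problems, we have found the least order of growth of an optimal linear gain, decided when it can be reached without oscillation, and shown that the loss under a gain bound is exponentially small. The best constants in Theorems~\ref{th2} and~\ref{th3} remain open. Our feedback amplifies very small signals, and we make no claim about its robustness to noise.

\appendix

\section{Proof of Theorem~\ref{th1}}\label{ap1}

We begin with an observation used in both directions. If $P$ is a regular solution on $[t_0,T]$, then $G=\col IPB_0$, and (\ref{graph}) gives $\mathcal W=\col I{P(T)}\mathcal C$. Hence
\begin{equation}\label{XY}
\Range X=\mathcal C,\qquad Y=P(T)X.
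\end{equation}

\emph{Proof of Sufficiency.} By (C2), $\Delta\ge0$. Since $\ker E\subseteq\ker M$ and the ranks agree, the two kernels coincide. Therefore
\[
\Delta X=EM^\dag M=E,\qquad P(T)X=HX-E=Y.
\]
Thus $\mathcal W$ lies in the graph of $P(T)$. By (\ref{W}) and (\ref{graph}), $\Range G(t)$ lies in the graph of $P(t)$ for every $t$. This is (\ref{reg}), so $P$ is regular and (\ref{XY}) applies. It follows that $\Range\Delta\subseteq\Range E=\Delta\mathcal C$, that is, $\mathcal C+\ker\Delta=\RR^n$.

By (\ref{square}), $J(x_0;u)-x_0'P(t_0)x_0$ equals the right--hand side of (\ref{excess}). This is non--negative, and it vanishes exactly when (\ref{opt}) holds. Under $u=K_0x+\Pi v$, the state $x(T)$ ranges over $\Phi_0(T,t_0)x_0+\mathcal C$ as $v$ varies, and this set meets $\ker\Delta$. Hence Problem 1 is solvable, and all the remaining assertions hold.

\medskip
\emph{Proof of Necessity.} First, $J(0;\cdot)$ is a quadratic form that has a minimum, so it is non--negative. Thus every $J(x_0;\cdot)$ is convex. If $u$ equals a constant vector $a$ on $[t,t+\delta]$ and zero elsewhere, then $J(0;u)=\delta\,a'R(t)a+O(\delta^2)$. This gives (C1).

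Second, we construct a regular solution near $t_0$. By convexity, a control is optimal exactly when the first variation vanishes, that is, when
\begin{equation}\label{fbde}
\dot p=-A'p-Qx-Su,\qquad p(T)=Hx(T),\qquad 0=Ru+S'x+B'p.
\end{equation}
Choose an optimal control for each standard basis vector $x_0$. Arrange the states, costates, and controls as the columns of matrices $\mathcal X$, $\mathcal Y$, and $\mathcal U$, so that $\mathcal X(t_0)=I$. By linearity of (\ref{fbde}), $\mathcal Ux_0$ is optimal for every $x_0$. Moreover,
\[
\frac d{dt}(\mathcal X'\mathcal Y)=-\big(\mathcal X'Q\mathcal X+\mathcal X'S\mathcal U+\mathcal U'S'\mathcal X+\mathcal U'R\,\mathcal U\big),\qquad \mathcal Y(T)=H\mathcal X(T).
\]
Hence $\mathcal X'\mathcal Y$ is symmetric, and $V(x_0)=x_0'\mathcal Y(t_0)x_0$. Near $t_0$, the matrix $P=\mathcal Y\mathcal X^{-1}$ is defined, symmetric, and absolutely continuous, and $V(x_0)=x_0'P(t_0)x_0$. Multiplying the last equation of (\ref{fbde}) by $\Pi$ gives (\ref{reg}). Multiplying it by $R^\dag$ gives $\mathcal U=K_0\mathcal X+\Pi\mathcal U$. Consequently,
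\[
\dot P\mathcal X=\dot{\mathcal Y}-P\dot{\mathcal X}=-(A'P+PA+Q)\mathcal X-(PB+S)K_0\mathcal X,
\]
so $P$ solves (\ref{ric}) near $t_0$.

Third, we continue $P$ as a solution of (\ref{ric}) to its maximal interval in $[t_0,T]$. The solution is analytic, so (\ref{reg}) holds on that whole interval. Let $\xi'Z(t)\xi$ be the cost on $[t,T]$, including the terminal term, of the zero control with $x(t)=\xi$. The symmetric matrix $Z$ is continuous, and $Z(T)=H$. Take $t_1$ in the maximal interval, and use $u=K_0x$ before $t_1$ and $u=0$ afterwards. By (\ref{square}),
\[
0\le J(x_0;u)-V(x_0)=x'(t_1)\big(Z(t_1)-P(t_1)\big)x(t_1).
\]
As $x(t_1)=\Phi_0(t_1,t_0)x_0$ is arbitrary, $P(t_1)\le Z(t_1)$. On the other hand, (\ref{square}) with $u=0$ and (C1) give
\[
x'(t_1)P(t_1)x(t_1)\ge x_0'P(t_0)x_0-\int_{t_0}^{t_1}x'Qx\,dt\ge-C\|x(t_1)\|^2,
\]
with $C$ independent of $t_1$. Thus $P$ is bounded. It therefore exists on $[t_0,T]$, and $\tilde\Delta:=H-P(T)\ge0$.

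Finally, we identify $\tilde\Delta$. By (\ref{square}), identity (\ref{excess}) holds with $\tilde\Delta$ in place of $\Delta$. Since the minimum is attained, $\Phi_0(T,t_0)x_0+\mathcal C$ meets $\ker\tilde\Delta$ for every $x_0$. Hence $\mathcal C+\ker\tilde\Delta=\RR^n$. By (\ref{XY}), $E=\tilde\Delta X$ and $M=X'\tilde\Delta X$, which gives (C2). Put $L=\tilde\Delta^{1/2}X$. Then $L(L'L)^\dag L'$ is the orthogonal projector onto $\Range L=\tilde\Delta^{1/2}\mathcal C=\Range\tilde\Delta^{1/2}$. It follows that
\[
\Delta=\tilde\Delta^{1/2}L(L'L)^\dag L'\tilde\Delta^{1/2}=\tilde\Delta,
\]
which proves (C3). \qed

\section{Proof of Lemma~\ref{lem2}}\label{ap2}

We design a feedback for $\dot\eta=Dv$, regarding $D$ as a function of $\tau$. In this appendix, $C$ and the constants in $O(\cdot)$ are independent of $h$ and $\gamma$.

\medskip
\emph{Step 1: Reduction to one input.} This step is a time--varying analogue of Heymann's reduction~\cite{Heymann}. Number the columns $D_1,\dots,D_m$ so that $D_1$ has order $d$ at $\tau=0$. The entries of $D$ span a finite--dimensional space of analytic functions. Functions with distinct orders of vanishing are linearly independent, so all non--zero members of this space have order less than some integer $l$. In particular, $l>d$. Put
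\[
\nu(\tau)=\big(1,\tau^l,\dots,\tau^{(m-1)l}\big)'.
\]
Given $\xi\ne0$, let $j$ be the first index with $\xi'D_j\not\equiv0$. The $j$th term of $\xi'D\nu$ has order less than $jl$, while all later terms have order at least $jl$. Hence $\xi'D\nu\not\equiv0$. We conclude that $D\nu=\tau^d\beta(\tau)$, where $\beta$ is analytic, $\beta(0)\ne0$, and the components of $\beta$ are linearly independent. After permuting coordinates, $\beta_r(0)\neq0$.

For small $\tau$, introduce the time $s=-\log\tau$, a scalar input $\mu$, and coordinates $(y,w)$ by
\[
v=\frac{\nu(\tau)}{\tau^{d+1}\beta_r(\tau)}\,\mu,\qquad w=\eta_r,\qquad y=(\eta_1,\dots,\eta_{r-1})'-a(\tau)w,
\]
where $a=(\beta_1,\dots,\beta_{r-1})'/\beta_r$. The change of state coordinates and its inverse are bounded. With $g=da/d\tau$, the system becomes
\begin{equation}\label{normal}
\frac{dy}{ds}=e^{-s}g(e^{-s})\,w,\qquad\frac{dw}{ds}=\mu.
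\end{equation}
The interval in the lemma becomes $[\sigma,2\sigma]$, where $\sigma=-\log h$. It suffices to obtain (\ref{block}) with a linear feedback for $\mu$ of gain at most $C\gamma$.

If $r=1$, take $\mu=-\gamma w$. Assume from now on that $r\ge2$. The components of $g$ are linearly independent, since those of $\beta$ are. Hence there is a $q$ such that $g(0),g^{(1)}(0),\dots,g^{(q-1)}(0)$ span $\RR^{r-1}$.

\medskip
\emph{Step 2: The pulses.} For $\gamma\ge1$, set
\[
\lambda=\frac\sigma{q+1},\qquad s_j=\sigma+j\lambda,\qquad\tau_j=e^{-s_j},\qquad\varepsilon=h^\gamma,\qquad\alpha=3(q+1)\gamma.
\]
Then $s_{q+1}=2\sigma$ and $e^{-\alpha\lambda/3}=\varepsilon$. We take $h_0$ so small that, for all $h\le h_0$,
\begin{equation}\label{small}
\lambda\ge3,\qquad\int_\sigma^\infty e^{-s}\|g(e^{-s})\|\,ds\le1.
\end{equation}
Define the pulse
\[
\chi(\zeta)=\begin{cases}e^{\alpha(\zeta-2\lambda/3)},&\lambda/3\le\zeta\le2\lambda/3,\\ e^{-2\alpha(\zeta-2\lambda/3)},&2\lambda/3\le\zeta\le\lambda.\end{cases}
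\]
It rises from $\varepsilon$ to $1$ and then falls to $\varepsilon^2$. For $j=1,\dots,q$, the signal $w(s)=\chi(s-s_j)$ displaces $y$ by
\[
\kappa_j=\tau_j\,\hat g(\tau_j),\qquad\text{where}\quad\hat g(\tau)=\int_{\lambda/3}^\lambda e^{-\zeta}g(\tau e^{-\zeta})\chi(\zeta)\,d\zeta.
\]
By (\ref{small}), $\|\kappa_j\|\le1$. We now show that the $\kappa_j$ contain a basis whose dual basis is polynomially bounded in $\gamma/h$.

For $0\le k<q$ and $0\le\tau\le h$, differentiation under the integral gives
\[
\hat g^{(k)}(\tau)=I_k\big(g^{(k)}(0)+O(h)\big),\qquad I_k=\int_{\lambda/3}^\lambda e^{-(k+1)\zeta}\chi(\zeta)\,d\zeta\ge e^{-q\lambda}\,\frac{1-\varepsilon}\alpha\ge\frac h{2\alpha}.
\]
By the Hermite--Genocchi formula, $k!$ times a divided difference of order $k$ is an average of the $k$th derivative over the interval spanned by the nodes. Therefore
\begin{equation}\label{dd}
\frac{k!}{I_k}\sum_{j=1}^{k+1}\frac{\kappa_j}{\tau_j\prod_{1\le i\le k+1,\,i\ne j}(\tau_j-\tau_i)}=g^{(k)}(0)+O(h).
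\end{equation}
The nodes $\tau_1,\dots,\tau_q$ and their mutual distances are at least $h^2$. So the coefficients of the $\kappa_j$ in (\ref{dd}) have modulus at most $C\gamma h^{-2q-1}$.

Select $r-1$ indices $k$ for which the vectors $g^{(k)}(0)$ form a basis. For $h_0$ small, the determinant of the corresponding vectors (\ref{dd}) has modulus at least $1/C$. Expanding it by multilinearity, we find a set $\mathcal J\subseteq\{1,\dots,q\}$ of $r-1$ indices with
\[
\big|\det(\kappa_j)_{j\in\mathcal J}\big|\ge\big(C\gamma h^{-2q-1}\big)^{-(r-1)}.
\]
Let the row vectors $f_j$, $j\in\mathcal J$, be the basis dual to $(\kappa_j)_{j\in\mathcal J}$, and let $f_j=0$ for $j\notin\mathcal J$. By Cramer's rule, there is an integer $N\ge1$, independent of $h$ and $\gamma$, such that
\[
\|f_j\|\le\Lambda:=(\gamma/h)^N.
\]
Since $\kappa_if_i\kappa_jf_j=0$ for $i\ne j$, we also have
\begin{equation}\label{dead}
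(I-\kappa_qf_q)\cdots(I-\kappa_1f_1)=I-\sum_{j\in\mathcal J}\kappa_jf_j=0.
\end{equation}
Because $\sigma\ge1$, we have $\log\Lambda\le N(1+\log\gamma)\sigma$. Hence, for any fixed $C$, we can choose $\gamma_0$ so that
\begin{equation}\label{large}
\varepsilon\Lambda\le\tfrac12,\qquad C\Lambda^{q+1}\le h^{-\gamma/4}\qquad\text{for all }\gamma\ge\gamma_0,\ h\le h_0.
\end{equation}

\medskip
\emph{Step 3: The feedback.} On $[s_0,s_1)$, put $\mu=-(2\alpha/3)w$. On $[s_j,s_{j+1})$, for $j=1,\dots,q$, put
\begin{equation}\label{law}
\mu=\begin{cases}-(3\varepsilon/\lambda)f_jy,&0\le s-s_j<\lambda/3,\\ \alpha w,&\lambda/3\le s-s_j<2\lambda/3,\\ -2\alpha w,&2\lambda/3\le s-s_j<\lambda.\end{cases}
\end{equation}
By (\ref{small}) and (\ref{large}), the gain is at most $2\alpha=6(q+1)\gamma$, as required.

To analyze (\ref{law}), let $\omega=w/\varepsilon$, and give $z=(y,\omega)$ the norm $|z|=\|y\|+|\omega|$. Fix $j\ge1$, and suppose that $z(s_j)=(y_0,\omega_0)$ has norm at most $1$. On the first third of the interval,
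\[
\frac{dy}{ds}=\varepsilon e^{-s}g(e^{-s})\omega,\qquad\frac{d\omega}{ds}=-\frac3\lambda f_jy.
\]
The maxima $\bar y$ of $\|y\|$ and $\bar\omega$ of $|\omega|$ on this third satisfy $\bar y\le\|y_0\|+\varepsilon\bar\omega$ and $\bar\omega\le|\omega_0|+\Lambda\bar y$. Since $\varepsilon\Lambda\le1/2$, we get $\bar y\le2$ and $\bar\omega\le3\Lambda$. Thus $\|y-y_0\|\le3\varepsilon\Lambda$ throughout this third, and its end values $(y_1,\omega_1)$ obey
\[
\|y_1-y_0\|\le3\varepsilon\Lambda,\qquad|\omega_1-\omega_0+f_jy_0|\le3\varepsilon\Lambda^2.
\]
On the remaining two thirds, $w(s)=\omega_1\chi(s-s_j)$ exactly. Hence $z(s_{j+1})=(y_1+\kappa_j\omega_1,\ \varepsilon\omega_1)$.

It follows that the transition matrix $\tilde L_j$ of $z$ from $s_j$ to $s_{j+1}$ satisfies, in the induced norm,
\begin{equation}\label{err}
|\tilde L_j-L_j|\le9\varepsilon\Lambda^2,\qquad L_j=\begin{bmatrix}I-\kappa_jf_j&\kappa_j\\0&0\end{bmatrix}.
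\end{equation}
In particular, $|L_j|\le2\Lambda$ and $|\tilde L_j|\le7\Lambda$. The same calculation shows that
\begin{equation}\label{peak}
\|y(s)\|+|w(s)|\le8\Lambda|z(s_j)|,\qquad s_j\le s\le s_{j+1}.
\end{equation}

\medskip
\emph{Step 4: The contraction.} Suppose that $\|y(s_0)\|+|w(s_0)\|\le1$. On $[s_0,s_1]$, we have $\|y\|\le1$ and $|w|\le1$, and $w(s_1)=\varepsilon^2w(s_0)$. Thus $z(s_1)$ is within $\varepsilon$ of $(y(s_1),0)$. By (\ref{dead}), the product $L_q\cdots L_1$ annihilates the latter vector. Replacing the factors one at a time and using (\ref{err}), we obtain
\[
|z(s_{q+1})|\le\varepsilon(7\Lambda)^q+9q\,\varepsilon\Lambda^2(7\Lambda)^{q-1}\le C\varepsilon\Lambda^{q+1}.
\]
By (\ref{peak}), $\|y\|+|w|\le C\Lambda^{q}$ on all of $[\sigma,2\sigma]$. Returning to $\eta$, and noting that $|w|\le|\omega|$, we have
\[
\max_t\|\eta(t)\|\le C\Lambda^{q+1}\|\eta(T-h)\|,\qquad\|\eta(T-h^2)\|\le C\Lambda^{q+1}h^\gamma\|\eta(T-h)\|.
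\]
The constant $C$ does not depend on $\gamma_0$, so (\ref{large}) yields (\ref{block}). \qed

\section{Proof of Theorem~\ref{th2}}\label{ap3}

\emph{Proof of Statement 1.} By Theorem~\ref{th1}, $\mathcal C$ has a complement contained in $\ker\Delta$. Let $r=\dim\mathcal C\ge1$, and let $\Gamma\in\RR^{r\times n}$ have this complement as its kernel. Under $u=K_0x+\Pi v$, the variable $\eta=\Gamma\Phi_0(T,t)x$ satisfies
\begin{equation}\label{eta}
\dot\eta=D(t)v,\qquad D(t)=\Gamma\Phi_0(T,t)B_0(t).
\end{equation}
The ranges of $\Phi_0(T,t)B_0(t)$ span $\mathcal C$, and $\Gamma$ maps $\mathcal C$ bijectively onto $\RR^r$. Hence $D$ has order exactly $d$ at $T$, and $\xi'D\not\equiv0$ for $\xi\neq0$. By analyticity, this is also true on every neighborhood of $T$. So Lemma~\ref{lem2} applies, and we may assume that $h_0<T-t_0$.

Fix $\gamma=\max\{\gamma_0,4(d+1)\}$, and let $h_j=h_0^{2^j}$. Put $F=0$ on $[t_0,T-h_0)$. On $[T-h_j,T-h_{j+1})$, take the matrix $F$ of Lemma~\ref{lem2} for $h=h_j$. The choice $v=F\eta$ corresponds to the gain
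\begin{equation}\label{gain}
K(t)=K_0(t)+\Pi(t)F(t)\Gamma\Phi_0(T,t),
\end{equation}
which satisfies $\|K(t)\|\le c\tau^{-1-d}$. Since $\prod_{i<j}h_i=h_j/h_0$, estimate (\ref{block}) gives, for $h_j^2\le\tau\le h_j$,
\[
\|\eta(t)\|\le h_j^{-\gamma/4}(h_j/h_0)^{3\gamma/4}\|\eta(t_0)\|\le Ch_j^{\gamma/2}\|x_0\|\le C\tau^{\gamma/4}\|x_0\|.
\]
As $\gamma/4\ge d+1$, the input $v$ is bounded. Hence $x$ extends continuously to $T$, and $u$ is bounded. Also $\Gamma x(T)=\eta(T)=0$, so $\Delta x(T)=0$. By (\ref{opt}), $K$ is optimal.

\medskip
\emph{Proof of Statement 2.} Let $K$ be an optimal gain, and let $\Phi(t)$ be the closed--loop fundamental matrix with $\Phi(t_0)=I$. It is invertible for $t<T$. By (\ref{opt}), $R(K-K_0)=0$ almost everywhere. Since $\Pi K_0=0$, this gives
\begin{equation}\label{cl}
A+BK=A_0+B_0K\quad\text{a.e.}
\end{equation}
Because $K\Phi\in L^2$, we have $\dot\Phi\in L^2$, and so $\|\Phi(t)-\Phi(T)\|\le C\tau^{1/2}$. Moreover, $\Delta\Phi(T)=0$. Thus every unit vector $\xi\in\Range\Delta$ satisfies
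\begin{equation}\label{half}
\|\Phi'(t)\xi\|\le C\tau^{1/2}.
\end{equation}
Applying Gronwall's inequality to $\Phi^{-1}$ and using (\ref{cl}), we obtain
\[
1\le\|\Phi^{-1}(t)\|\,\|\Phi'(t)\xi\|\le C\tau^{1/2}\exp\Big(\int_{t_0}^t\|B_0(s)\|\,\|K(s)\|\,ds\Big).
\]
If Statement 2 failed, then $\|B_0\|\,\|K\|\le\theta/\tau$ near $T$ for some $\theta<1/2$. The right--hand side would tend to zero, which is a contradiction.

\medskip
\emph{Proof of Sufficiency in Statement 3.} Let $\Gamma_1$ have full row rank and kernel $\ker\Delta$. Define $\eta$ and $D$ as in (\ref{eta}), with $\Gamma_1$ in place of $\Gamma$. By (\ref{match}), $\Gamma_1B_*$ has full row rank. Hence $DD^\dag=I$ for $t<T$ close to $T$, and $\tau^dD^\dag\to(\Gamma_1B_*)^\dag$. On such a terminal interval take $v=-(d+1)\tau^{-1}D^\dag\eta$, and take $v=0$ before it. Then $\eta$ is proportional to $\tau^{d+1}$ on that interval, so $v$ is bounded and $\Delta x(T)=0$. The resulting gain is optimal, and $\tau^{1+d}K$ converges.

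\medskip
\emph{Proof of Necessity in Statement 3.} Suppose that $K$ is optimal and $\tau^{1+d}K\to K_*$, but that (\ref{match}) fails. Then there is a unit vector $\xi\in\Range\Delta$ with $B_*'\xi=0$. Regard $\Phi$ as a function of $s=-\log\tau$. By (\ref{cl}),
\[
\frac{d\Phi}{ds}=\mathcal A(s)\Phi,\qquad\mathcal A(s)=\tau(A_0+B_0K)\longrightarrow\mathcal A_*=B_*K_*,
\]
and $\mathcal A_*'\xi=0$. Choose $\theta\in(0,1/2)$ such that $\mathcal A_*+\theta I$ and its negative have no common eigenvalue. The Lyapunov equation
\[
\mathcal A_*\Omega+\Omega\mathcal A_*'+2\theta\Omega=I
\]
then has a symmetric solution, and $\xi'\Omega\xi=1/(2\theta)$. Fix $s_0$ so that $\|\mathcal A(s)-\mathcal A_*\|\,\|\Omega\|\le1/2$ for $s\ge s_0$.

For $s_1>s_0$, let $p(s)=[\Phi'(s)]^{-1}\Phi'(s_1)\xi$. Then $dp/ds=-\mathcal A'(s)p$ and $p(s_1)=\xi$. On $[s_0,s_1]$,
\[
\frac d{ds}(p'\Omega p)\le-p'(I-2\theta\Omega)p+\|p\|^2=2\theta\,p'\Omega p.
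\]
So $e^{-2\theta s}p'\Omega p$ is non--increasing. Together with (\ref{half}), this gives
\[
\frac{e^{-2\theta(s_1-s_0)}}{2\theta}\le p'(s_0)\Omega p(s_0)\le C\|\Phi'(s_1)\xi\|^2\le Ce^{-s_1},
\]
with $C$ independent of $s_1$. Since $2\theta<1$, this is impossible for large $s_1$. \qed

\section{Proof of Theorem~\ref{th3}}\label{ap4}

Let $\|K(t)\|\le\rho$, and let $\Phi$ be the closed--loop fundamental matrix with $\Phi(t_0)=I$. By (\ref{excess}) and Gronwall's inequality, the worst--case excess cost is at least
\[
\|\Delta^{1/2}\Phi(T)\|^2\ge\frac{\|\Delta\|}{\|\Phi^{-1}(T)\|^{2}}\ge\|\Delta\|\exp\Big(-2\int_{t_0}^T\big(\|A\|+\rho\|B\|\big)dt\Big).
\]
This proves the lower bound.

For the upper bound, let $\gamma\ge\gamma_0$. Use the gain (\ref{gain}), with $F$ taken from Lemma~\ref{lem2} on the single interval $[T-h_0,T-h_0^2]$ and $F=0$ elsewhere. Then $\|K(t)\|\le C_1\gamma$, with $C_1$ independent of $\gamma$. The variable $\eta$ in (\ref{eta}) is constant before and after that interval. Since $\ker\Gamma\subseteq\ker\Delta$, relations (\ref{excess}) and (\ref{block}) give
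\[
J(x_0;Kx)-V(x_0)=x'(T)\Delta x(T)\le C\|\eta(T)\|^2\le Ch_0^{3\gamma/2}\|x_0\|^2,
\]
with $C$ independent of $\gamma$. For large $\rho$, we take $\gamma=\rho/C_1$ and obtain the upper bound. \qed

\end{document}
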